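# On the existence of an optimal process for a linear Darboux–Goursat system: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Idczak and Walczak for a Bolza problem with linear Darboux–Goursat dynamics, under their original assumptions. The coefficients are measurable and essentially bounded, and the controls take values in a nonempty compact convex set. The integrand is a Carathéodory function, convex in the control and bounded below by an integrable function minus a multiple of the norm of the control. One weakly convergent subsequence is extracted. Both the admissibility and the optimality of its limit follow from a lemma of Fatou type, which is proved by a countable covering.

**Keywords and phrases.** Darboux–Goursat system, optimal control, existence theorem, lower semicontinuity.

**2020 Mathematics Subject Classification.** Primary 49J20; Secondary 49J45.

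## 1. Introduction

On the square $K=[0,1]^2$, consider the control system

$$
z_{xy}=A_0(x,y)z+A_1(x,y)z_x+A_2(x,y)z_y+B(x,y)u\quad\text{a.e. on }K, \tag{1.1}
$$

$$
z(\cdot,0)=0,\qquad z(0,\cdot)=0, \tag{1.2}
$$

together with the cost

$$
I(z,u)=\int_K f^0\bigl(p,z(p),u(p)\bigr)\,dp,\qquad p=(x,y). \tag{1.3}
$$

The matrix coefficients are measurable and essentially bounded. Trajectories $z:K\to\mathbb R^n$ are absolutely continuous, and controls $u$ are measurable with values in a nonempty compact convex set $M\subset\mathbb R^r$.

Idczak and Walczak [7, Theorem 4.7] showed that $I$ attains its infimum if $f^0$ is measurable in $p$, continuous in $(z,u)$, convex in $u$, and satisfies $f^0\ge-\psi(p)-c|u|$ with $\psi$ integrable. No upper bound on $f^0$ and no convexity in $z$ are required. Our aim is a simpler proof of this theorem.

Well-posedness and a minimization problem for linear systems of this type were studied earlier by Emmanuele and Villani [5]. Tolstonogov [11] treated a problem without convexity in the control. The proof in [7] develops a theory of equiabsolute continuity in two variables and estimates iterated integrals by factorials. It then applies the Ascoli–Arzelà and Dunford–Pettis theorems and passes to the limit in each term of (1.1). For the cost it quotes a general lower semicontinuity theorem [4, 10.8.i]; see also [1, 8].

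The proofs of such semicontinuity theorems known to us need further tools. The shortest forms strongly convergent convex combinations by Mazur's theorem, extracts an a.e. convergent subsequence of them, and applies Fatou's lemma (cf. [1, 4]). Others use De Giorgi's approximation by integrands affine in $u$ [3, Section 2.3], or Young measures [9]. The elementary proof of Roskovec and Soudský [10] uses the theorems of Egorov and Lusin, and that of Scorza-Dragoni for Carathéodory integrands.

Our proof uses none of these tools and rests on two observations. First, the value of the trajectory at a given point is a bounded linear function of the control. Weak convergence of controls therefore gives pointwise convergence of trajectories, and no limit has to be taken in (1.1). Second, a supporting hyperplane of the integrand may be replaced, with an arbitrarily small error on a bounded set, by one with rational slope. This splits $K$ into countably many pieces on which the slope is constant, and on each piece weak convergence applies directly.

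Several ingredients are classical. The weighted norm in Section 4 is Bielecki's [2]. Integrating a tangent plane inequality goes back to Tonelli; see [6, Section 8.2] for smooth integrands, where it is combined with Egorov's theorem. Using different affine minorants on disjoint sets belongs to De Giorgi's method [3]. Theorem 3.2 is a special case of the known semicontinuity theorems. Our contribution is its proof through Lemma 3.1, which we have not found in this form elsewhere. The pieces in that lemma are defined by inequalities along the given sequence, so no measurable choice of slopes and no approximation of the integrand are needed.

Section 2 fixes the notation, and Sections 3 and 4 contain the whole proof. Section 5 recalls a physical application.

## 2. Preliminaries

For $l\in L^1(K,\mathbb R^n)$, put

$$
(Xl)(x,y)=\int_0^x l(s,y)\,ds,\qquad (Yl)(x,y)=\int_0^y l(x,t)\,dt.
$$

We use the same integral description of the trajectory space as [7], where it is quoted from [12]. The space $AC$ of absolutely continuous functions on $K$ consists of the functions

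$$
z(x,y)=\int_0^x\!\!\int_0^y l+\int_0^x l^1+\int_0^y l^2+z(0,0)
$$

with $l\in L^1(K,\mathbb R^n)$ and $l^1,l^2\in L^1([0,1],\mathbb R^n)$. Conditions (1.2) hold exactly when the last three terms vanish, and in that case

$$
z=XYl,\qquad z_x=Yl,\qquad z_y=Xl,\qquad z_{xy}=l\quad\text{a.e.} \tag{2.1}
$$

**Definition 2.1.** A function $f:K\times\mathbb R^n\times\mathbb R^r\to\mathbb R$ is a *control-convex integrand* if

1. $f(\cdot,z,u)$ is measurable for all $z,u$;
2. $f(p,\cdot,\cdot)$ is continuous for all $p$;
3. $f(p,z,\cdot)$ is convex for all $p,z$.

For such $f$, the function $p\mapsto f(p,z(p),u(p))$ is measurable whenever $z$ and $u$ are, as one sees by approximating $z$ and $u$ by simple functions.

Besides the basic properties of the Lebesgue integral and the contraction principle, we use two textbook facts.

**(A)** Every bounded sequence in the Hilbert space $L^2(K,\mathbb R^r)$ has a weakly convergent subsequence.

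**(B)** A convex function $g:\mathbb R^r\to\mathbb R$ has a subgradient at every point $v_0$, that is, a vector $\xi$ with $g(v)\ge g(v_0)+\xi\cdot(v-v_0)$ for all $v$.

## 3. Weakly null sequences; a lemma of Fatou type

For $w_k=0$, the following statement is Fatou's lemma. The vector $\xi$ in it need not depend measurably on $p$.

**Lemma 3.1.** *Let $h_0,h_1,\ldots:K\to[0,\infty)$ be measurable, and let $w_k\to0$ weakly in $L^2(K,\mathbb R^r)$. Suppose that for each $p\in K$ the sequence $(w_k(p))$ is bounded and there is $\xi\in\mathbb R^r$ with*

$$
\liminf_{k\to\infty}\bigl(h_k(p)-\xi\cdot w_k(p)\bigr)\ge h_0(p). \tag{3.1}
$$

*Then $\int_K h_0\le\liminf_{k\to\infty}\int_K h_k$.*

**Proof.** Fix $\varepsilon>0$. Let $q_1,q_2,\ldots$ list the vectors of $\mathbb Q^r$, each infinitely often, and define the measurable sets

$$
E_i=\bigl\{p\in K:\ h_k(p)\ge h_0(p)+q_i\cdot w_k(p)-\varepsilon\ \text{ for all }k\ge i\bigr\}.
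$$

These sets cover $K$. Indeed, given $p$ and its $\xi$, choose $q\in\mathbb Q^r$ with $|q-\xi|\sup_k|w_k(p)|\le\varepsilon/2$. By (3.1), $p\in E_i$ for every sufficiently large $i$ with $q_i=q$.

Thus the sets $D_i=E_i\setminus\bigcup_{j<i}E_j$ partition $K$. Since $h_k\ge0$, for $k\ge N$ we have

$$
\int_K h_k\ \ge\ \sum_{i=1}^N\int_{D_i}h_k\ \ge\ \sum_{i=1}^N\int_{D_i}h_0+\sum_{i=1}^N q_i\cdot\int_{D_i}w_k-\varepsilon. \tag{3.2}
$$

The integrals of $h_k$ and $h_0$ may equal $+\infty$. The last sum is finite, and by weak convergence it tends to $0$ as $k\to\infty$. Letting first $k\to\infty$, then $N\to\infty$, and finally $\varepsilon\to0$ gives the assertion. ∎

**Theorem 3.2.** *Let $f\ge0$ be a control-convex integrand. Suppose that measurable functions $z_k:K\to\mathbb R^n$ converge pointwise to $z_0$, and that uniformly bounded measurable functions $u_k$ converge weakly in $L^2(K,\mathbb R^r)$ to $u_0$. Then*

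$$
\int_K f\bigl(p,z_0(p),u_0(p)\bigr)\,dp\le\liminf_{k\to\infty}\int_K f\bigl(p,z_k(p),u_k(p)\bigr)\,dp.
$$

**Proof.** Put $h_k(p)=f(p,z_k(p),u_k(p))$ for $k\ge0$, and $w_k=u_k-u_0$. Fix $p$, and let $\xi$ be a subgradient of $f(p,z_0(p),\cdot)$ at $u_0(p)$. Then

$$
h_k(p)-\xi\cdot w_k(p)-h_0(p)\ \ge\ f\bigl(p,z_k(p),u_k(p)\bigr)-f\bigl(p,z_0(p),u_k(p)\bigr).
$$

The right-hand side tends to $0$, because $f(p,\cdot,\cdot)$ is uniformly continuous on bounded sets. Hence (3.1) holds, and Lemma 3.1 applies. ∎

## 4. On the existence of an optimal process

Throughout this section, $A_0,A_1,A_2:K\to\mathbb R^{n\times n}$ and $B:K\to\mathbb R^{n\times r}$ are measurable and essentially bounded. Let $a\ge1$ be a common essential bound for their operator norms.

**Theorem 4.1.** *For each $u\in L^2(K,\mathbb R^r)$, system (1.1), (1.2) has exactly one solution $z_u\in AC$. For each $p\in K$, the map $u\mapsto z_u(p)$ from $L^2(K,\mathbb R^r)$ to $\mathbb R^n$ is linear and bounded.*

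**Proof.** By (2.1), the solutions are exactly the functions $z=XYl$ for which $l\in L^1(K,\mathbb R^n)$ satisfies

$$
l=Tl+Bu,\qquad\text{where } T=A_0XY+A_1Y+A_2X. \tag{4.1}
$$

Put $\lambda=6a$, and give $L^1(K,\mathbb R^n)$ the equivalent norm

$$
\|l\|_\lambda=\int_K e^{-\lambda(x+y)}|l(x,y)|\,dx\,dy.
$$

By Fubini's theorem,

$$
\|Xl\|_\lambda\le\int_K e^{-\lambda y}|l(s,y)|\Bigl(\int_s^1e^{-\lambda x}\,dx\Bigr)ds\,dy\le\frac1\lambda\|l\|_\lambda,
$$

and the same bound holds for $Y$. So $T$ has norm at most $a(\lambda^{-2}+2\lambda^{-1})\le\frac12$.

By the contraction principle, (4.1) has a unique solution $l_u$. Uniqueness makes $l_u$ linear in $u$, and (4.1) gives $\|l_u\|_\lambda\le2\|Bu\|_\lambda$. Hence $z_u=XYl_u$ satisfies

$$
|z_u(p)|\le\|l_u\|_{L^1}\le e^{2\lambda}\|l_u\|_\lambda\le2ae^{2\lambda}\|u\|_{L^2}
$$

for every $p\in K$. ∎

We turn to the minimization problem. Let $M\subset\mathbb R^r$ be nonempty, compact and convex, and let $\mathcal U_M$ be the set of measurable controls with $u(p)\in M$ a.e. Assume that $f^0$ is a control-convex integrand and that, for some integrable $\psi:K\to[0,\infty)$ and some $c\ge0$,

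$$
f^0(p,z,u)\ge-\psi(p)-c|u|\quad\text{for a.e. }p\text{ and all }z,u. \tag{4.2}
$$

Put $\varphi=\psi+c\max_{v\in M}|v|$ and $f=\max\{f^0+\varphi,\,0\}$. Then $f$ is a nonnegative control-convex integrand, and by (4.2),

$$
I(z_u,u)=\int_K f\bigl(p,z_u(p),u(p)\bigr)\,dp-\int_K\varphi\qquad\text{for }u\in\mathcal U_M. \tag{4.3}
$$

In particular, the cost is well defined, and its infimum $m$ over $\mathcal U_M$ lies in $(-\infty,+\infty]$.

Choose $u_k\in\mathcal U_M$ with $I(z_{u_k},u_k)\to m$. After a change on null sets, all their values lie in $M$. By (A), we may assume that $u_k\to u_0$ weakly in $L^2(K,\mathbb R^r)$. Theorem 4.1 then gives

$$
z_{u_k}(p)\to z_{u_0}(p)\quad\text{for every }p\in K.
$$

Now apply Theorem 3.2 twice. The integrand $\operatorname{dist}(u,M)$ is continuous and convex in $u$, so

$$
\int_K\operatorname{dist}\bigl(u_0(p),M\bigr)\,dp\le\liminf_{k\to\infty}\int_K\operatorname{dist}\bigl(u_k(p),M\bigr)\,dp=0.
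$$

As $M$ is closed, $u_0\in\mathcal U_M$. For the integrand $f$, the same theorem and (4.3) give

$$
m\le I(z_{u_0},u_0)\le\liminf_{k\to\infty}I(z_{u_k},u_k)=m.
$$

This establishes [7, Theorem 4.7], which we now state in full.

**Theorem 4.2 (Idczak–Walczak).** *Let $A_0,A_1,A_2,B$ be measurable and essentially bounded, and let $M\subset\mathbb R^r$ be nonempty, compact and convex. Let $f^0$ satisfy conditions 1–3 of Definition 2.1 and the lower bound (4.2). Then some pair $(z_0,u_0)\in AC\times\mathcal U_M$ solves (1.1), (1.2) and minimizes (1.3) among all pairs in $AC\times\mathcal U_M$ that solve (1.1), (1.2).*

## 5. On a physical application

In [7, Section 5], controlled absorption of a gas in a filter is modelled by the scalar equation

$$
z_{xt}+\beta\gamma z_x+\frac{\beta}{v(x,t)}\,z_t=\frac{\gamma\beta^2y_0}{v_0}\,e^{-\beta x/v_0}\,u,\qquad z(\cdot,0)=z(0,\cdot)=0. \tag{5.1}
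$$

Here $z$ is the deviation of the quantity of gas from its initial profile, and $v$ is the flow speed. The numbers $\beta,\gamma,y_0$ and $v_0>0$ are constants of the model, and $u$ takes values in a compact interval.

If $v$ is measurable and bounded below by a positive constant, then (5.1) is a system of the form (1.1), (1.2) with bounded measurable coefficients. Theorem 4.2 provides an optimal process, for example, for

$$
f^0(x,t,z,u)=\min\{|z-z^*(x,t)|,\,1\}+|u|,
$$

where $z^*$ is a measurable target profile. This integrand is neither convex in $z$ nor differentiable in $u$.
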